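\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Spurious states in the sparse BEG memory]{Spurious states in the sparse Blume-Emery-Griffiths associative memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the fixed points of the Blume-Emery-Griffiths memory with $N$ neurons, threshold $\gamma\log N$, and $\alpha N^2/(\log N)^2$ stored patterns with about $\log N$ active neurons each. Let $\alpha_1=\alpha_1(\gamma)$ be the storage capacity found by Heusel and L\"owe. We prove that for every $\alpha>0$ there are $\exp((\alpha_1/(2\alpha)+o(1))(\log N)^2)$ fixed points with at most $N/3$ active neurons, and that none of them has more than $(\alpha_1/\alpha+o(1))\log N$ active neurons. For $1<\gamma<2$, spurious fixed points with the activity of a typical pattern appear at the sharp threshold $\alpha=2\alpha_1(\gamma/2)$. As $\gamma\uparrow2$, this tends to about $0.127$, a quarter of the storage capacity.
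\end{abstract}

\maketitle

\section{Introduction}

An associative memory should have the stored patterns among its fixed points, and it should have few other fixed points that could be mistaken for them. For the Hopfield model \cite{Hop} both requirements have a long history. Its capacity was analysed in \cite{MPRV} and \cite{New}, while its unwanted, or spurious, fixed points were studied in \cite{AGS}, \cite{Gar} and \cite{KP}.

For patterns in which only about $\log N$ of the $N$ neurons are active, the memories of Willshaw \cite{Wil}, Amari \cite{Ama}, and Gripon and Berrou \cite{GB} store of order $N^2/(\log N)^2$ patterns. Rigorous proofs are given in \cite{GHLV}, and higher-order versions were recently treated in \cite{LV26}. These theorems describe the dynamics at or near a stored pattern. Much less is known about the rest of the state space. Amari \cite{Ama} pointed out that large basins of attraction require a control of the activity. Gripon and Berrou \cite{GB} estimated the probability that their network accepts a given message that was never stored.

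The Blume-Emery-Griffiths (BEG) network is a memory for patterns in $\{-1,0,1\}^N$. It was proposed in \cite{DK} and \cite{BV}, and its capacity at fixed activity was studied in \cite{LV05}. Heusel and L\"owe \cite{HL} adapted it to logarithmic activity by adding a threshold $\gamma\log N$ with $0<\gamma<2$. They found the exact constant $\alpha_1(\gamma)$ up to which a given one of $\alpha N^2/(\log N)^2$ patterns is stable. It approaches $0.51$ as $\gamma\uparrow 2$, which exceeds the constants of the models in \cite{GHLV}.

Here we ask which other states this network stores. To our knowledge, neither the number nor the location of its spurious fixed points has been determined. It turns out that the function $\alpha_1$ governs both, at every load $\alpha$.

First, $(\alpha_1/\alpha)\log N$ is a critical activity. No state whose activity lies between this value and $N/3$ is a fixed point, and from all such states the dynamics runs away to an activity of order $N$. The instability result of \cite{HL}, which concerns one stored pattern and one update, is a special case. Second, the number of fixed points below the critical activity is
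\[
\exp\Big(\Big(\frac{\alpha_1}{2\alpha}+o(1)\Big)(\log N)^2\Big).
\]
So they outnumber the stored patterns superpolynomially, and their number grows when fewer patterns are stored. Third, for $1<\gamma<2$ there is a second capacity $\alpha_2(\gamma)=2\alpha_1(\gamma/2)$. Below it, every fixed point with about $\log N$ active neurons is close to a stored pattern or its negative. Between $\alpha_2$ and $\alpha_1$, almost none is.

The closest analogue is the theorem of Bollob\'as and Erd\H{o}s \cite{BE} that the maximal cliques of $G(N,1/2)$ have sizes between about $\log_2N$ and $2\log_2N$. Locally optimal submatrices of fixed size in a Gaussian matrix were counted in \cite{BDN}. Our lower bound uses the truncated second moment of a likelihood ratio, a method we take from subgraph detection \cite{AV}. In these works the edge weights are independent. For the BEG couplings the analogous first moment bound is false, because one stored pattern creates of order $(\log N)^2$ aligned couplings at once. The main step of our upper bound is to distribute the probabilistic cost of such a pattern among its neurons. This also reveals the structure of the fixed points below $\alpha_2$.

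Section 2 introduces the model and a formula for the local fields. Section 3 treats the critical activity. In Section 4 we count the fixed points, and in Section 5 we determine the second capacity.

\section{The Setup}

We use the model of \cite{HL}. Fix $\alpha>0$ and $0<\gamma<2$, and put
\[
L=\log N,\qquad p=L/N,\qquad q=1-p,\qquad M=\lfloor\alpha/p^2\rfloor .
\]
The entries $\xi_i^\mu$, $i\le N$, $\mu\le M$, of the patterns are independent. They equal $0$ with probability $q$, and each of $\pm1$ with probability $p/2$. With $\eta_i^\mu=(\xi_i^\mu)^2-p$, the couplings and the fields of a state $\sigma\in\{-1,0,1\}^N$ are
\begin{align*}
J_{ij}&=\sum_\mu\xi_i^\mu\xi_j^\mu, & K_{ij}&=q^{-2}\sum_\mu\eta_i^\mu\eta_j^\mu,\\
S_i(\sigma)&=\sum_{j\ne i}J_{ij}\sigma_j, & \theta_i(\sigma)&=\sum_{j\ne i}K_{ij}\sigma_j^2 .
\end{align*}
The retrieval map $T=(T_i)$ is
\[
T_i(\sigma)=\sgn(S_i(\sigma))\,\one\{|S_i(\sigma)|+\theta_i(\sigma)\ge\gamma L\}.
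\]
The value given to $\sgn(0)$ plays no role below. One update of the asynchronous dynamics replaces $\sigma_i$ by $T_i(\sigma)$ for a uniformly chosen $i$.

Neuron $i$ is \emph{active} if $\sigma_i\ne0$. The set of active neurons is $\supp\sigma$, and its size $|\sigma|$ is the \emph{activity}. An inactive neuron is \emph{excited} if $S_i\ne0$ and $|S_i|+\theta_i\ge\gamma L$. A fixed point of $T$ has no excited neuron. We write whp for ``with probability tending to one as $N\to\infty$''. All estimates are for large $N$.

Let $h(x)=x\log x-x+1$. For $a>0$ and $y\ge0$ define
\begin{equation}\label{rate}
I(a,y)=\frac a2\,h\Big(1+\frac ya\Big)=\max_{t\ge0}\Big(t(a+y)-\frac a2(e^{2t}-1)\Big).
\end{equation}
The maximum is attained at $e^{2t}=1+y/a$. The function $I$ is continuous and strictly increasing in $y$. For $y>0$ it decreases strictly in $a$, from $\infty$ to $0$. We may thus define $\alpha_1>\alpha_2$ and $\rho_1>\rho_2$ by
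\[
I(\alpha_1,\gamma)=1,\qquad I(\alpha_2,\gamma)=2,\qquad \rho_1=\alpha_1/\alpha,\qquad\rho_2=\alpha_2/\alpha .
\]
Since $I$ is homogeneous of degree one, $\alpha_2(\gamma)=2\alpha_1(\gamma/2)$. In this notation, \cite[Theorem 4.1]{HL} says that $\xi^1$ is whp a fixed point if $\alpha<\alpha_1$, and whp not a fixed point if $\alpha>\alpha_1$. Our proofs do not use this theorem. We abbreviate $I_k=I(\alpha k/L,\gamma)$.

Put $d_i=\sum_\mu|\xi_i^\mu|$ and $n_{ij}=\sum_\mu|\xi_i^\mu\xi_j^\mu|$.

\begin{lemma}\label{good}
The event $G$ that the following four conditions hold occurs whp.
\begin{itemize}
\item[(G1)] $|pd_i-\alpha|\le N^{-1/3}$ for all $i$.
\item[(G2)] $n_{ij}\le L$ for all $i\ne j$.
\item[(G3)] $|\xi^\mu|\le5L$ for all $\mu$.
\item[(G4)] For all unit vectors $v\in\mathbb R^N$, both $p\sum_\mu\langle\xi^\mu,v\rangle^2$ and $p\sum_\mu\langle\eta^\mu,v\rangle^2$ are within $N^{-1/4}$ of $\alpha$.
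\end{itemize}
\end{lemma}

\begin{proof}
By Chernoff's bounds, a single instance of (G1), (G2) or (G3) fails with probability at most $\exp(-N^{1/4})$, $(e\alpha/L)^L$ or $N^{-h(5)}\le N^{-4}$, respectively. A union bound gives these three conditions.

For (G4) we use the matrix Chernoff inequality \cite[Theorem 1.1]{Tro}. Consider a sum of independent positive semidefinite $N\times N$ matrices of norm at most $R$, whose expectation has its spectrum in $[m_-,m_+]$. For $0<u<1$, the sum has its spectrum in $[(1-u)m_-,(1+u)m_+]$ except with probability $2N\exp(-u^2m_-/(3R))$. Apply this with $R=6L$ and $u=N^{-1/3}$ to $\xi^\mu(\xi^\mu)^\top$ and to $\eta^\mu(\eta^\mu)^\top$, each multiplied by $\one\{|\xi^\mu|\le5L\}$. Without the indicator their expectations are $p$ and $pq$ times the identity. The indicator changes these by at most $N^{-3}$ in norm, and it equals one under (G3).
\end{proof}

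For a state $\sigma$ with support $A$, and $s=\pm1$, let
\[
r_\mu=|A\cap\supp\xi^\mu|,\qquad
X_i^s(\sigma)=\#\{(\mu,j):\ j\in A\setminus\{i\},\ \xi_i^\mu\xi_j^\mu=s\sigma_j\}.
\]
We have $q^2K_{ij}=n_{ij}-p(d_i+d_j)+Mp^2$. So (G1) and (G2) give $K_{ij}=n_{ij}-\alpha+O(N^{-1/3})$. Moreover $\sum_{j\in A\setminus\{i\}}n_{ij}=X_i^++X_i^-$. Hence, uniformly in $|\sigma|\le L^3$,
\begin{equation}\label{field}
S_i=X_i^+-X_i^-,\qquad |S_i|+\theta_i=2\max(X_i^+,X_i^-)-\alpha|A\setminus\{i\}|+o(1).
\end{equation}
This needs (G1) and (G2) only for neurons in $A\cup\{i\}$. Finally, $\F_A$ denotes the $\sigma$-field generated by the $\xi_j^\mu$ with $j\in A$ and $\mu\le M$.

\section{Instability of All States of Intermediate Activity}

We begin with the states whose activity exceeds $\rho_1L$. These states may be chosen with full knowledge of the patterns.

\begin{theorem}\label{gap}
Let $\rho>\rho_1$. Whp no state with $\rho L\le|\sigma|\le N/3$ is a fixed point, and every state with $\rho L\le|\sigma|\le N/10$ has at least $2|\sigma|$ excited neurons.
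\end{theorem}

\begin{proof}
Fix $\sigma$ with support $A$ of size $k$. Let $G_A\in\F_A$ be the event that (G1) and (G2) hold within $A$, that $r_\mu\le5L$ for all $\mu$, and that (G4) holds for vectors supported in $A$. Then $G\subset G_A$. The fields at $i\notin A$ depend only on the pattern entries in $A\cup\{i\}$. Given $\F_A$, the number of excited neurons is therefore binomial, with parameters $N-k$ and some $\pi$. We bound $\pi$ from below on $G_A$, and then sum over $\sigma$.

\emph{Case 1: $\rho L\le k\le L^3$.} On $G_A$ we have
\[
\sum_{\mu:\,r_\mu\ge2}r_\mu\le\sum_\mu r_\mu(r_\mu-1)\le k^2L .
\]
Let $m$ be the number of patterns with $r_\mu=1$. Since $\sum_\mu r_\mu=\sum_{j\in A}d_j$, it follows that $\lambda:=mp/2=\alpha k/2+o(1)$.

Fix $i\notin A$. Let $U^\pm$ count the $\mu$ with $r_\mu=1$ and $\xi_i^\mu\langle\xi^\mu,\sigma\rangle=\pm1$. Except with conditional probability $N^{-1+o(1)}$, neuron $i$ is inactive in all patterns with $r_\mu\ge2$, and (G1) and (G2) hold within $A\cup\{i\}$. Then \eqref{field} holds with $X_i^\pm=U^\pm$. So $i$ is excited if
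\[
U^+=n>U^-,\qquad\text{where } n=\lceil(\alpha k+\gamma L)/2\rceil+2 .
\]
The variable $U^+$ is binomial with parameters $m$ and $p/2$. Poisson approximation and Stirling's formula give
\[
\P(U^+=n\mid\F_A)\ge e^{-\lambda}\frac{\lambda^n}{n!}-mp^2\ge\frac{e^{-\lambda h(n/\lambda)}}{e\sqrt n}-N^{-1+o(1)} .
\]
As $n/\lambda$ is bounded, $\lambda h(n/\lambda)=LI_k+O(1)$. Given also $U^+=n$, the mean of $U^-$ is at most $mp/(2-p)\le n-1$. By Markov's inequality, $U^-<n$ with probability at least $1/n$.

Put $3\delta=1-I(\alpha\rho,\gamma)>0$. Since $I_k\le1-3\delta$, we obtain $\pi\ge N^{-1+2\delta}$. The conditional probability of fewer than $N^\delta$ excited neurons is thus at most $\exp(-N^\delta)$. There are only $\exp(O(L^4))$ states in this case, and $N^\delta\ge2k$.

\emph{Case 2: $L^3<k\le N/3$.} For $i\notin A$ write
\[
(S_i,\theta_i)=\sum_\mu(\xi_i^\mu a_\mu,\ \eta_i^\mu b_\mu),\qquad a_\mu=\langle\xi^\mu,\sigma\rangle,\quad b_\mu=q^{-2}\sum_{j\in A}\eta_j^\mu .
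\]
Given $\F_A$, the summands are independent and centred, and their two coordinates are uncorrelated. On $G_A$ they are $O(L)=o(\sqrt k)$. By (G4), both coordinates of the sum have variance $(1+o(1))\alpha k$. Lindeberg's theorem shows that $(S_i,\theta_i)/\sqrt{\alpha k}$ converges to a standard Gaussian vector $(g_1,g_2)$. This holds along any sequence of states and of realisations in $G_A$. Since $L=o(\sqrt k)$, we get, uniformly,
\[
\pi=\P(|g_1|+g_2>0)+o(1)=3/4+o(1).
\]

For $0<u\le1$, at most $u^{-cN}(1+2u)^N$ states have activity at most $cN$. For $c=1/3$ and $u=1/4$ this is $4^{N/3}(3/2)^N$. The conditional probability of no excited neuron is at most $4^{-2N/3}e^{o(N)}$. The product tends to zero because $(3/2)^3<4$.

For $c=1/10$ and $u=1/18$ the number of states is less than $(3/2)^N$. If $k\le N/10$, the conditional probability of at most $N/5$ excited neurons is at most
\[
9^{N/5}(1-\pi+\pi/9)^{9N/10}=3^{-N/2}e^{o(N)} .
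\]
Again the product tends to zero.
\end{proof}

The second assertion of the theorem tells us where the dynamics goes.

\begin{proposition}\label{run}
Let $\rho>\rho_1$. Whp the patterns have the following property. From every initial state with $|\sigma|\ge\rho L$, with probability $1-o(1)$, the activity under the asynchronous dynamics exceeds $N/10$ within $N^2$ updates, and then stays above $N/20$ for $2^{N/21}$ updates.
\end{proposition}

\begin{proof}
Apply Theorem \ref{gap} with some $\rho'\in(\rho_1,\rho)$. While the activity $k$ lies in $[\rho'L,N/10]$, an update raises it by one with probability at least $2k/N$, and lowers it by one with probability at most $k/N$. So $2^{-k}$ is a supermartingale there, and $k$ has drift at least $\rho'L/N$. By optional stopping, the interval is left downwards with probability at most $2^{-(\rho-\rho')L}$, and the mean exit time is at most $N^2/(\rho'L)$. Likewise, from activity $\lfloor N/10\rfloor$ the probability of falling to $N/20$ before exceeding $N/10$ is at most $2^{1-N/20}$. A union bound over the starting time of such a descent completes the proof.
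\end{proof}

\begin{rem}
If $\alpha>\alpha_1$, then $\rho_1<1$, and Proposition \ref{run} applies whp to $\xi^1$. Also, whp every fixed point differs from $\xi^1$ in at least $(1-\alpha_1/\alpha-o(1))L$ places. Hence the capacity does not increase if, in the spirit of \cite{New}, one tolerates $o(L)$ errors.
\end{rem}

\begin{rem}
The BEG model without threshold is the case $\gamma=0$. The proof of Theorem \ref{gap} then works for all $k\ge1$, with $I_k=0$ and $\delta=1/3$. So whp this model has no nonzero fixed point of activity at most $N/3$. In \cite[Theorem 3.1]{HL} it was shown that a given stored pattern is unstable with probability bounded away from zero.
\end{rem}

\section{The Number of Sparse Fixed Points}

Let $Z_k$ be the number of fixed points of activity $k$. We call a fixed point a \emph{phantom} if it shares at most two active neurons with each stored pattern. We call a state $\sigma$ \emph{$\kappa$-attracting} if $T(\tau)=\sigma$ for every $\tau$ obtained from $\sigma$ by erasing or flipping at most $\kappa L$ active spins. Such a state is in particular a fixed point. Put
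\[
\Sigma(\rho)=\rho\big(1-\tfrac12I(\alpha\rho,\gamma)\big).
\]

\begin{theorem}\label{count}
\textup{(a)} Let $k/L\to\rho\in(\rho_2,\rho_1)$. Then $L^{-2}\log Z_k\to\Sigma(\rho)>0$ in probability. Moreover, for each $\zeta>0$ there is $\kappa>0$ such that whp at least $\exp((\Sigma(\rho)-\zeta)L^2)$ of these fixed points are $\kappa$-attracting phantoms.

\textup{(b)} In probability,
\[
\frac1{L^2}\log\sum_{k\le N/3}Z_k\longrightarrow\frac{\alpha_1}{2\alpha}.
\]
\end{theorem}

For the upper bound we sort the active neurons by the origin of their field. Let $\sigma$ have support $A$. Call a pattern \emph{heavy} for $\sigma$ if $r_\mu\ge3$. For $i\in A$ write
\[
X_i^{\sigma_i}(\sigma)=Y_i+R_i,
\]
where $Y_i$ counts the pairs $(\mu,j)$ with $r_\mu=2$, and $R_i$ those with $\mu$ heavy. Fix $0<\eps<\gamma/2$, and split $A$ into four classes:
\begin{itemize}
\item[$A_0$:] $R_i\le\sqrt L$;
\item[$A_1$:] $R_i>\sqrt L$, and $i$ is active in at least two heavy patterns;
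\item[$A_2$:] $\sqrt L<R_i\le(\gamma/2-\eps)L$, and $i$ is active in exactly one heavy pattern;
\item[$A_3$:] $R_i>(\gamma/2-\eps)L$, and $i$ is active in exactly one heavy pattern.
\end{itemize}

\begin{lemma}\label{first}
Fix $C>0$, and let $1\le k=k_0+k_1+k_2+k_3\le CL$. Let $Z$ be the number of fixed points whose four classes have sizes $k_0,\dots,k_3$. Then, uniformly,
\[
\log\E[Z\one_G]\le L\Big(k_0\Big(1-\frac{I_k}2\Big)-\frac{k_1}3-\frac{k_2}2I\Big(\frac{\alpha k}L,2\eps\Big)\Big)+O(k\sqrt L\log L).
\]
\end{lemma}

\begin{proof}
There are at most $(8N)^k$ choices of a state $\sigma$ and a partition of its support into four sets. Fix one with the given sizes. Let $H$ be the event that $G$ occurs and that $\sigma$ is a fixed point with these classes.

At an active neuron of a fixed point, $\sigma_iS_i=|S_i|$. So on $H$, \eqref{field} gives $2(Y_i+R_i)\ge\alpha k+\gamma L-\sqrt L$ for $i\in A$. Put $y_i=\gamma$ on $A_0$, $y_i=2\eps$ on $A_2$, and $y_i=0$ on $A_1\cup A_3$. Then on $H$
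\begin{equation}\label{Y}
2Y_i\ge\alpha k+y_iL-3\sqrt L\qquad\text{whenever } y_i>0 .
\end{equation}

The cost of the heavy patterns is measured by
\[
W=\sum_{\mu\text{ heavy}}(r_\mu-2)=\sum_{i\in A}w_i,\qquad w_i=\sum_{\mu\text{ heavy},\ \xi_i^\mu\ne0}\Big(1-\frac2{r_\mu}\Big).
\]
Each term of $w_i$ is at least $1/3$. For $i\in A_2\cup A_3$ the only heavy pattern has $r_\mu>\sqrt L$, so $w_i\ge1-2/\sqrt L$. For $i\in A_1$ there are either at least four terms, or two or three terms of which one has $r_\mu>\sqrt L/3$. In both cases $w_i\ge4/3-6/\sqrt L$. Thus on $H$
\begin{equation}\label{W}
W\ge\tfrac43k_1+k_2+k_3-6k/\sqrt L .
\end{equation}

Let $z=N/L^5$ and $t_i=\frac12\log(1+y_iL/(\alpha k))$, so that $0\le t_i=O(\log L)$. A given pattern contributes to both $Y_i$ and $Y_j$ with probability at most $p^2/2$. It has $r_\mu=r$ with probability at most $(kp)^r$. By independence of the patterns,
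\begin{align*}
\log\E\Big[z^W\exp\Big(\sum_{i\in A}t_iY_i\Big)\Big]
&\le\frac{Mp^2}2\sum_{\{i,j\}\subset A}(e^{t_i+t_j}-1)+M\sum_{r\ge3}(kp)^rz^{r-2}\\
&\le\frac{\alpha k}4\sum_{i\in A}(e^{2t_i}-1)+O(1/L).
\end{align*}
Here we used $2e^{t_i+t_j}\le e^{2t_i}+e^{2t_j}$ and $kpz\le C/L^3$. By \eqref{rate},
\[
\frac{t_i}2(\alpha k+y_iL)-\frac{\alpha k}4(e^{2t_i}-1)=\frac L2\,I\Big(\frac{\alpha k}L,y_i\Big).
\]
Markov's inequality, together with \eqref{Y} and \eqref{W}, now yields
\[
\log\P(H)\le-L\Big(\frac43k_1+k_2+k_3+\frac12\sum_{i\in A}I\Big(\frac{\alpha k}L,y_i\Big)\Big)+O(k\sqrt L\log L).
\]
Adding $k\log(8N)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{count}]
Summing Lemma \ref{first} over the class sizes gives
\begin{equation}\label{upper}
\E[Z_k\one_G]\le\exp\big(L^2\max(\Sigma(k/L),0)+o(L^2)\big),
\end{equation}
uniformly in $1\le k\le CL$. This proves the upper bound in (a). The function $\max(\Sigma,0)$ is continuous and nondecreasing, and its value at $\rho_1$ is $\alpha_1/(2\alpha)$. So the upper bound in (b) follows from \eqref{upper} and Theorem \ref{gap}. The lower bound in (b) follows from (a) by letting $\rho\uparrow\rho_1$. It remains to produce the phantoms in (a).

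\emph{Step 1: a change of measure.} Choose $\eps\in(0,\gamma)$ so small that
\[
I(\alpha\rho,\gamma-\eps)>1,\qquad I':=I(\alpha\rho,\gamma+\eps)<2,\qquad\rho(1-I'/2)>\Sigma(\rho)-\zeta .
\]
Put $x=1+(\gamma+\eps)/(\alpha\rho)$, so that $I'=\alpha\rho h(x)/2$. For a set $B$ of neurons, let $Y(B)$ count the patterns that have exactly two active neurons in $B$, both of the same sign. If $|A|=k$, then $Y(A)$ is binomial with parameters $M$ and $\beta=\binom k2p^2q^{k-2}/2$. Hence
\[
\Lambda_A=x^{Y(A)}(1+(x-1)\beta)^{-M}=x^{Y(A)}\exp\Big(-(x-1)\frac\alpha2\binom k2+o(1)\Big)
\]
is the density of a probability measure $\Q_A$ with respect to $\P$. Under $\Q_A$ the patterns are independent and identically distributed, and each has density at most $x$ with respect to its original law. The entries outside $A$ keep their law and are independent of $\F_A$.

Let $E_A\in\F_A$ be the event that (G1) and (G2) hold within $A$, that $r_\mu\le2$ for all $\mu$, and that
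\begin{equation}\label{trunc}
Y(B)\le\frac{\alpha x}2\binom{|B|}2+|B|L^{3/4}\qquad\text{for all }B\subset A .
\end{equation}
Under $\Q_A$, a given neuron is active in a given pattern with probability $p+O(\beta)$, and two given neurons are with probability at most $xp^2$. As in Lemma \ref{good}, (G1) and (G2) therefore hold for all neurons with $\Q_A$-probability $1-o(1)$. Some $r_\mu$ exceeds $2$ with probability at most $xM(kp)^3=o(1)$. For $|B|=\ell\ge1$, the variable $Y(B)$ is binomial with mean at most $\frac{\alpha x}2\binom\ell2=O(\ell L)$. By Bernstein's inequality it violates \eqref{trunc} with probability at most $\exp(-c\ell\sqrt L)$, for some $c>0$. There are at most $k^\ell$ such sets. Altogether $\Q_A(E_A)\to1$.

\emph{Step 2: the state $\one_A$ is attracting under $\Q_A$.} Here $\one_A$ equals $1$ on $A$ and $0$ elsewhere. Let $\tau$ arise from it by erasing or flipping at most $\kappa L$ active spins. In this step, $c>0$ does not depend on $\kappa$ once $\kappa$ is small.

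Let $i\in A$. On $E_A$, the variables $X_i^+(\tau)$ and $X_i^-(\tau)$ equal the contributions of the patterns with $r_\mu=2$. These contributions are binomial under $\Q_A$. Up to $O(\kappa L)+o(L)$, their means are $(\alpha k+(\gamma+\eps)L)/2$ and $\alpha k/2$. By Chernoff's bounds, outside an event of probability $N^{-c}$ we have on $E_A$
\[
2X_i^+(\tau)\ge\alpha k+(\gamma+\eps/2)L>2X_i^-(\tau).
\]
By \eqref{field} this gives $T_i(\tau)=1$.

Let $i\notin A$ and $s=\pm1$, and condition on $\F_A$ in the event $E_A$. A pattern with $r_\mu=1$ contributes $1$ to $X_i^s(\tau)$ with probability at most $p/2$, and there are at most $\sum_{j\in A}d_j$ such patterns. Each of the at most $k^2L$ patterns with $r_\mu=2$ contributes at most $2$, and does so with probability at most $p$. Hence, for fixed $t>0$,
\[
\E\big[e^{2tX_i^s(\tau)}\mid\F_A\big]\le\exp\Big(\frac{\alpha k}2(e^{2t}-1)+o(1)\Big).
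\]
By \eqref{rate}, the event $2X_i^s(\tau)\ge\alpha k+(\gamma-\eps)L$ has conditional probability at most $N^{-I(\alpha\rho,\gamma-\eps)+o(1)}\le N^{-1-c}$. If it occurs for neither $s$, if (G1) and (G2) hold, and if $\alpha\kappa<\eps$, then \eqref{field} gives $T_i(\tau)=0$.

The number of states $\tau$ is at most $(2ek/(\kappa L))^{\kappa L}$, which is at most $N^{c/2}$ for small $\kappa$. Fix such a $\kappa$. A union bound over $\tau$ and $i$ shows that $\one_A$ is $\kappa$-attracting with $\Q_A$-probability $1-o(1)$.

\emph{Step 3: the second moment.} Let $|A|=|A'|=k$, $B=A\cap A'$ and $\ell=|B|$. If $\ell=0$, then $\E[\Lambda_{A'}\mid\F_A]=1$. Let $\ell\ge1$. Given $\F_A$, the patterns are counted in $Y(A')$ independently. On $E_A$, only the following ones can be counted:
\begin{itemize}
\item at most $M$ patterns with no active neuron in $B$, each with probability at most $\binom{k-\ell}2p^2/2$;
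\item at most $\ell(\alpha+N^{-1/3})/p$ patterns with one active neuron in $B$, each with probability at most $(k-\ell)p/2$;
\item the patterns counted in $Y(B)$.
\end{itemize}
We use $\binom k2=\binom{k-\ell}2+\ell(k-\ell)+\binom\ell2$ and then \eqref{trunc}. On $E_A$, uniformly in $\ell$,
\begin{align}
\log\E[\Lambda_{A'}\mid\F_A]&\le Y(B)\log x-(x-1)\frac\alpha2\binom\ell2+o(1)\notag\\
&\le\frac\alpha2h(x)\binom\ell2+O(\ell L^{3/4})\le\ell L\Big(\frac{I'}2+o(1)\Big).\label{overlap}
\end{align}
Let $\Lambda=\binom Nk^{-1}\sum_{|A|=k}\Lambda_A\one_{E_A}$. Step 1 gives $\E\Lambda\to1$. The fraction of sets $A'$ that meet $A$ in $\ell$ points is at most $(k^2/N)^\ell$. Since $I'<2$,
\[
\E\Lambda^2\le1+\sum_{\ell=1}^k\big(k^2N^{-1+I'/2+o(1)}\big)^\ell=1+o(1).
\]
So $\Lambda\to1$ in $\P$-probability.

By Step 2, the terms of $\Lambda$ for which $\one_A$ is not $\kappa$-attracting have total expectation $o(1)$. Whp the other terms therefore sum to at least $1/2$. Each nonzero one belongs to a $\kappa$-attracting phantom, because $r_\mu\le2$ on $E_A$. By \eqref{overlap} with $A'=A$, we have $\Lambda_A\le\exp(kL(I'/2+o(1)))$ on $E_A$. So whp the number of these phantoms is at least
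\[
\frac12\binom Nk\exp\big(-kL(I'/2+o(1))\big)=\exp\big((\rho(1-I'/2)+o(1))L^2\big).\qedhere
\]
\end{proof}

\begin{rem}
Part (a) shows that $\rho_1$ cannot be lowered in Theorem \ref{gap} or Proposition \ref{run}. Part (b) says that the number of stored patterns, multiplied by the logarithm of the number of sparse fixed points, is asymptotic to $\alpha_1\binom N2$ at every load.
\end{rem}

\section{The Storage Capacity without Spurious States}

We now show that fixed points of activity below $\rho_2L$ are built from stored patterns. A \emph{fragment} of a state $\sigma$ is a set of the form
\[
B(\mu,s)=\{j\in\supp\sigma:\ \sigma_j=s\xi_j^\mu\},\qquad\mu\le M,\ s=\pm1 .
\]

\begin{theorem}\label{structure}
Let $0<\rho<\rho_2$ and $0<\eps<\gamma/2$. Whp every fixed point $\sigma$ with $1\le|\sigma|\le\rho L$ has the following properties.

\textup{(a)} All but at most $L^{-1/4}|\sigma|$ of its active neurons lie in fragments with more than $(\gamma/2-\eps)L$ elements.

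\textup{(b)} If $(\gamma/2+\eps)L\le|\sigma|\le(\gamma-3\eps)L$, then $\sigma$ differs from some $\xi^\mu$ or $-\xi^\mu$ in $O(L^{7/8})$ places.
\end{theorem}

\begin{proof}
(a) For $k\le\rho L$ we have $I_k\ge I(\alpha\rho,\gamma)>2$ and $I(\alpha k/L,2\eps)\ge I(\alpha\rho,2\eps)>0$. So the bound in Lemma \ref{first} is at most
\[
-cL(k_0+k_1+k_2)+O(k\sqrt L\log L)
\]
for some $c>0$. If $k_0+k_1+k_2>kL^{-1/4}$, this is at most $-ckL^{3/4}/2$. There are $O(L^4)$ choices of the class sizes. Hence whp all fixed points in question satisfy
\begin{equation}\label{A3}
|A\setminus A_3|\le kL^{-1/4}.
\end{equation}
Let $i\in A_3$, and let $\mu$ be the heavy pattern in which $i$ is active. Then $i$ lies in $B(\mu,\sigma_i\xi_i^\mu)$, which has $R_i+1$ elements. This proves (a).

(b) We need two further properties of the patterns. To prove them we condition on $\xi^\mu$, and by (G3) we may assume $|\xi^\mu|\le5L$.

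The first property is that whp, for all $\mu$ and $j$,
\begin{equation}\label{row}
\sum_{i\in\supp\xi^\mu,\ i\ne j}n_{ij}\le(10\alpha+9)L .
\end{equation}
Pattern $\mu$ itself contributes at most $5L$. The contribution $X$ of the others satisfies
\[
\E e^X\le\Big(1+p\big((1+(e-1)p)^{5L}-1\big)\Big)^M\le e^{10\alpha L}.
\]
So $\P(X>(10\alpha+4)L)\le N^{-4}$, and a union bound gives \eqref{row}.

For the second property, let $B$ and $D'$ be disjoint subsets of $\supp\xi^\mu$. For $i\in\supp\xi^\mu\setminus B$ put
\[
V_i^\pm=\#\{(\nu,j):\ \nu\ne\mu,\ j\in B,\ \xi_i^\nu\xi_j^\nu=\pm\xi_i^\mu\xi_j^\mu\}.
\]
We claim that whp, for all $\mu$, $B$, $D'$ and both signs,
\begin{equation}\label{cut}
\Big|\sum_{i\in D'}\Big(V_i^\pm-\frac\alpha2|B|\Big)\Big|\le L^{7/4}.
\end{equation}
Take $t=\pm L^{-1/2}$. A pattern with $r$ active neurons in $B\cup D'$ contributes at most $r^2\le5Lr$ to $\sum_{i\in D'}V_i^\pm$. The cases $r\ge3$ thus change the exponential moment of its contribution by at most
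\[
\sum_{r\ge3}(5Lp)^re^{5r\sqrt L}=N^{-3+o(1)}.
\]
The probability that $r=2$ and that the contribution is $1$ equals $(1+O(Lp))|B||D'|p^2/2$. Therefore
\[
\log\E\exp\Big(t\sum_{i\in D'}V_i^\pm\Big)\le\frac\alpha2|B||D'|(e^t-1)+o(1)=\frac\alpha2|B||D'|\,t+O(L).
\]
So one instance of \eqref{cut} fails with probability at most $\exp(-L^{5/4}+O(L))$. There are at most $2M3^{5L}=e^{O(L)}$ instances, which proves the claim.

Now assume $G$, \eqref{A3}, \eqref{row} and \eqref{cut}. Let $\sigma$ be as in (b), with support $A$ of size $k$. Two different fragments with more than $(\gamma/2-\eps)L$ elements have no common element in $A_3$. Their union would have at least $(\gamma-2\eps)L-O(L^{3/4})>k$ elements. So there is exactly one such fragment $B=B(\mu,s)$, and $|A\setminus B|=O(L^{3/4})$.

Put $\tau=s\xi^\mu$ and $D=\supp\tau\setminus A$. The states $\sigma$ and $\tau$ differ only on $(A\setminus B)\cup D$, so it remains to bound $|D|$. All but $O(L^{7/8})$ of the neurons $i\in D$ satisfy
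\begin{equation}\label{typical}
V_i^+\ge\frac\alpha2|B|-L^{7/8},\qquad V_i^-\le\frac\alpha2|B|+L^{7/8},\qquad\sum_{j\in A\setminus B}n_{ij}\le L^{7/8}.
\end{equation}
For each of the first two inequalities, apply \eqref{cut} to the set $D'$ of neurons that violate it. For the third, note that \eqref{row} gives $\sum_{i\in D}\sum_{j\in A\setminus B}n_{ij}=O(L^{7/4})$.

For $i\in D$ we have
\[
X_i^{\tau_i}(\sigma)\ge|B|+V_i^+,\qquad X_i^{-\tau_i}(\sigma)\le V_i^-+\sum_{j\in A\setminus B}n_{ij}.
\]
If $i$ satisfies \eqref{typical}, then \eqref{field} yields
\[
\tau_iS_i\ge|B|-3L^{7/8}>0,\qquad|S_i|+\theta_i\ge2k-O(L^{7/8})>\gamma L .
\]
Such a neuron would be excited, which is impossible at a fixed point. Hence $|D|=O(L^{7/8})$.
\end{proof}

We can now describe the fixed points whose activity is that of a stored pattern. Let $\mathcal T$ be the set of fixed points with $\big||\sigma|-L\big|\le L^{2/3}$. By Chebyshev's inequality, the activity of $\xi^1$ lies in this window whp.

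\begin{proposition}\label{three}
Let $1<\gamma<2$.
\begin{itemize}
\item[(i)] If $\alpha<\alpha_2$, then whp every element of $\mathcal T$ differs from some $\xi^\mu$ or $-\xi^\mu$ in $O(L^{7/8})$ places.
\item[(ii)] If $\alpha_2<\alpha<\alpha_1$, then $L^{-2}\log|\mathcal T|\to1-I(\alpha,\gamma)/2>0$ in probability. For each $\zeta>0$, the fraction of elements of $\mathcal T$ that share at least $\zeta L$ active neurons with some stored pattern tends to zero in probability.
\item[(iii)] If $\alpha>\alpha_1$, then $\mathcal T$ is empty whp.
\end{itemize}
The critical value $\alpha_2(\gamma)$ increases with $\gamma$. Its supremum is $2/(x_0-1)\approx0.127$, where $x_0\approx16.8$ is the solution of $x(3-\log x)=3$ in $(1,\infty)$.
\end{proposition}

\begin{proof}
In case (i) we have $\rho_2>1$ and $\gamma/2<1<\gamma$, so Theorem \ref{structure}(b) applies with a small $\eps$. In case (iii) we have $\rho_1<1$, and Theorem \ref{gap} applies.

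In case (ii) we have $\rho_2<1<\rho_1$, and the limit follows from Theorem \ref{count}(a) and \eqref{upper}. A state that shares $\zeta L$ active neurons with a pattern has a fragment of size at least $\zeta L/2$. This fragment is disjoint from $A_0$, so $k_0\le k-\zeta L/2$. By Lemma \ref{first}, whp $\mathcal T$ contains at most $\exp(((1-\zeta/2)\Sigma(1)+o(1))L^2)$ such states.

Finally, $I(a,\gamma)$ increases in $\gamma$ and decreases in $a$, so $\alpha_2$ is increasing. With $x=1+2/a$, the equation $I(a,2)=2$ reads $x\log x=3(x-1)$.
\end{proof}

\begin{rem}
For $\gamma$ close to $2$, a typical stored pattern is a fixed point up to $\alpha\approx0.51$. But a fixed point of the right activity can be trusted to come from a stored pattern only up to $\alpha\approx0.127$. We have not treated the critical values $\alpha=\alpha_1$ and $\alpha=\alpha_2$ in Proposition \ref{three}, nor the fixed points with more than $N/3$ active neurons.
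\end{rem}

\begin{thebibliography}{99}

\bibitem{Ama} S.-I. Amari. Characteristics of sparsely encoded associative memory. \emph{Neural Networks}, 2:451--457, 1989.

\bibitem{AGS} D. J. Amit, H. Gutfreund, and H. Sompolinsky. Spin-glass models of neural networks. \emph{Phys. Rev. A}, 32:1007--1018, 1985.

\bibitem{AV} E. Arias-Castro and N. Verzelen. Community detection in dense random networks. \emph{Ann. Statist.}, 42:940--969, 2014.

\bibitem{BDN} S. Bhamidi, P. S. Dey, and A. B. Nobel. Energy landscape for large average submatrix detection problems in Gaussian random matrices. arXiv:1211.2284.

\bibitem{BV} D. Boll\'e and T. Verbeiren. An optimal $Q$-state neural network using mutual information. arXiv:cond-mat/0112093.

\bibitem{BE} B. Bollob\'as and P. Erd\H{o}s. Cliques in random graphs. \emph{Math. Proc. Cambridge Philos. Soc.}, 80:419--427, 1976.

\bibitem{DK} D. R. C. Dominguez and E. Korutcheva. Three-state neural network: from mutual information to the Hamiltonian. \emph{Phys. Rev. E}, 62:2620--2628, 2000.

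\bibitem{Gar} E. Gardner. Structure of metastable states in the Hopfield model. \emph{J. Phys. A}, 19:L1047--L1052, 1986.

\bibitem{GB} V. Gripon and C. Berrou. Sparse neural networks with large learning diversity. \emph{IEEE Trans. Neural Networks}, 22:1087--1096, 2011.

\bibitem{GHLV} V. Gripon, J. Heusel, M. L\"owe, and F. Vermet. A comparative study of sparse associative memories. \emph{J. Stat. Phys.}, 164:105--129, 2016.

\bibitem{HL} J. Heusel and M. L\"owe. The sparse Blume-Emery-Griffiths model of associative memories. arXiv:1711.08626.

\bibitem{Hop} J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. \emph{Proc. Nat. Acad. Sci. USA}, 79:2554--2558, 1982.

\bibitem{KP} J. Koml\'os and R. Paturi. Convergence results in an associative memory model. \emph{Neural Networks}, 1:239--250, 1988.

\bibitem{LV05} M. L\"owe and F. Vermet. The storage capacity of the Blume-Emery-Griffiths neural network. \emph{J. Phys. A}, 38:3483--3503, 2005.

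\bibitem{LV26} M. L\"owe and F. Vermet. On associative neural networks for sparse patterns with large capacities. arXiv:2603.26217.

\bibitem{MPRV} R. J. McEliece, E. C. Posner, E. R. Rodemich, and S. S. Venkatesh. The capacity of the Hopfield associative memory. \emph{IEEE Trans. Inform. Theory}, 33:461--482, 1987.

\bibitem{New} C. M. Newman. Memory capacity in neural network models: rigorous lower bounds. \emph{Neural Networks}, 1:223--238, 1988.

\bibitem{Tro} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.

\bibitem{Wil} D. J. Willshaw, O. P. Buneman, and H. C. Longuet-Higgins. Non-holographic associative memory. \emph{Nature}, 222:960--962, 1969.

\end{thebibliography}
\end{document}
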